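\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Es}{\mathbb{E}^{*}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\R}{\mathsf{R}}

\title{Nobody Needs to Know: Near-Optimal Reputation from One Test per User in Every Equilibrium of a PageRank Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Nobody Needs to Know}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In the Trustworthy Reputation (TRep) game of Drineas, Nema, Ostrovsky and Zikas, $n$ users endorse $m$ servers and one another, and PageRank determines both rewards and reputations. The existing analysis gives the same belief to all users who endorse servers. We give the users different, conditionally independent signals and ask two questions.

{\em 1. (Accuracy):} How good are the equilibria when no user is well informed?

{\em 2. (Scope):} For which signals and trust networks are all equilibria good?

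For the first, let each user test one random server once, and let the restart probability be $m/n$. For every prior and every Bayesian Nash or coarse correlated equilibrium, a smoothed PageRank estimates the relative trustworthiness of the servers with weighted $\chi^2$ error at most $m/(n-m)$. As $n\to\infty$, a trusted party that sees every signal cannot improve this worst-case bound by more than the factor $(m-1)/m$. Endorsements between users are essential to this result.

For the second, we prove a bias--variance bound that allows heterogeneous and Byzantine users. For i.i.d.\ signals on a finite set, with probabilities bounded below, the error of the worst equilibrium vanishes (as $n\to\infty$ and then the restart probability tends to $0$) if and only if some nonzero nonnegative function of one signal has mean proportional to the trustworthiness vector. When trustworthiness is bounded below, we prove two more results. The $O(m/n)$ rate for single tests holds even on a directed ring. Also, approximate resilience to constant-size coalitions gives arbitrarily small error in large games, for all finite i.i.d.\ signals whose law continuously determines relative trustworthiness.
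\end{abstract}

\section{Introduction}
A proof-of-reputation blockchain needs to know which of its servers are likely to follow the protocol~\cite{KOZ}. Typically no participant knows this. Each user has dealt with a few servers, and the required knowledge exists only in the sum of these experiences.

Drineas, Nema, Ostrovsky and Zikas~\cite{DNOZ} proposed to collect such knowledge through a game. Server $j$ behaves correctly with probability $\R_j$. Users post weighted endorsements of servers and of other users. Each server that behaves correctly releases a unit reward, which is shared according to Personalized PageRank. The PageRank of a server is its reputation. They show that equilibria reveal the ratios $\R_j/\R_k$ when the users who endorse servers know $\R$ exactly. They also show that truthful reporting is an approximate equilibrium when all users share one estimate with small error.

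In each of these settings, a single user already holds everything that the system learns. The purpose of the game, which is to combine different beliefs, is therefore untested. We ask:
\begin{quote}
Can the TRep game learn what none of its players knows, and how much accuracy is lost because the players are selfish?
\end{quote}

\subsection{Our Contributions}
We keep the rewards of~\cite{DNOZ}, under the convention stated in Section~\ref{sec:contrib}, and tune only the restart probability $\alpha$. Signals are independent given the state of nature. Errors are averaged over the prior, with each state weighted by its total reward. The question has two parts.
\begin{itemize}
\item {\bf Problem 1.} Compare the worst equilibrium with a trusted party that sees all private signals.
\item {\bf Problem 2.} Identify the signals and networks for which all equilibria are accurate.
\end{itemize}

Our main result answers Problem 1 when each user has tested one random server once. With $\alpha=m/n$, every equilibrium meets the minimax error bound, asymptotically and up to the factor $m/(m-1)$ (Theorem~\ref{thm:sharp} and Proposition~\ref{prop:lower}). The guarantee holds at every $n>m$, the protocol does not use the prior, and the equilibrium may be asymmetric or correlated. The guarantee also extends to no-regret play when $\R$ changes from round to round.

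The result depends on endorsements between users, which are discarded as dominated in the perfect-information analysis of~\cite{DNOZ}. If they are forbidden and the prior has a density, no strategy profile makes PageRank consistent (Proposition~\ref{prop:edges}).

For Problem 2 we prove four results.
\begin{enumerate}
\item For arbitrary signals, the error of every equilibrium is bounded through the bias of any nonnegative estimator whose second moment is small compared with $\alpha n$. A Byzantine fraction $\beta$ adds $O(\beta)$ to the weighted error (Theorem~\ref{thm:general}).
\item For finite i.i.d.\ signals with probabilities bounded below, the existence of a nonnegative estimator that is unbiased up to scale is necessary and sufficient for all equilibria to be asymptotically accurate (Theorem~\ref{thm:iff}).
\item Suppose such an estimator exists, the signals are i.i.d., and its scale and the relative trustworthiness scores are bounded below. Then sparse networks suffice. For single tests, the error is $O(m/n)$ on a directed ring and $O(m/n+1/d)$ on any $d$-regular graph, for suitable $\alpha$ (Theorem~\ref{thm:graph}).
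\item Suppose the law of a finite i.i.d.\ signal continuously determines the relative scores, and these are bounded below. Then for large $n$ and small $\alpha$, profiles that approximately resist constant-size coalitions exist, and all of them are accurate. No unbiased estimator is needed (Theorem~\ref{thm:coal}).
\end{enumerate}

\subsection{Related Work}
The closest work is~\cite{DNOZ}, which lists repeated play, other graph topologies and misinformed users as open directions. Earlier games built on PageRank~\cite{BP} have players who maximize their own rank~\cite{HS}, with no external truth to estimate.

Without endorsements between users, the TRep game is a parimutuel pool or trading post~\cite{SS}. Ottaviani and S{\o}rensen~\cite{OS} show that simultaneous parimutuel betting on private signals produces biased odds. Siga and Mihm~\cite{SM}, and Barelli, Bhattacharya and Siga~\cite{BBS}, give geometric conditions that characterize when large auction markets and elections can aggregate information. Theorem~\ref{thm:iff} is in their spirit, but concerns the worst equilibrium. M.~Ostrovsky~\cite{Ost} proves aggregation in all equilibria of dynamic markets for separable securities, where traders observe earlier prices. Luo, Pennock and Wang~\cite{LPW} give incentive-compatible one-shot wagering mechanisms and evaluate their accuracy experimentally. We know of no earlier result that gives a minimax estimation rate for all equilibria of a one-shot market game.

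Feddersen and Pesendorfer~\cite{FP} showed that abstention by uninformed voters helps elections aggregate information. Dhillon et al.~\cite{DKRX} show that vote delegation can improve the best equilibrium of an election, while also creating bad equilibria.

We borrow several ideas. Summing the payoffs of fixed deviations is Roughgarden's smoothness method~\cite{Rough}. That proportional betting profits from the divergence between prices and truth goes back to Kelly~\cite{Kelly}. Our benchmark strategy resembles the Bernoulli race of Dughmi et al.~\cite{DHKN}, and our coalition strategy is a finite automaton driven by unknown coins, as in Mossel and Peres~\cite{MP}. Minimax estimation under $\chi^2$ loss was analyzed by Kamath et al.~\cite{KOPS}, and Proposition~\ref{prop:lower} adapts the standard Dirichlet argument. Coalition resilience follows Abraham et al.~\cite{ADGH}.

\section{Preliminaries}
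For a nonnegative vector $v$, let $|v|$ be the sum of its entries and let $\N(v)=v/|v|$. Inequalities between vectors are coordinatewise. We use
\[
D(a,b)=\sum_j\big(\sqrt{a_j}-\sqrt{b_j}\big)^2,\qquad \chi^2(a\|b)=\sum_j \frac{a_j^2}{b_j}-1 .
\]
The function $\sqrt D$ is a metric on nonnegative vectors. For probability vectors, $D\le\chi^2$ and $D(a,b)\le\|a-b\|_1\le2\sqrt{D(a,b)}$.

\subsection{PageRank}
Fix $n,m\ge2$ and $\alpha\in(0,1)$, and put $\gamma=1-\alpha$. The {\em action} of user $i$ consists of weights $x_i\in\mathbb{R}_{\ge0}^m$ on servers and $w_i\in\mathbb{R}_{\ge0}^n$ on users, with $|x_i|+|w_i|=1$.

Consider the following walk. At each visit to a user, it dies with probability $\alpha$ and otherwise moves according to that user's weights. It stops when it reaches a server. Let $h_{ij}$ be the probability that the walk from user $i$ stops at server $j$. Then
\[
h_i=\gamma\Big(x_i+\sum_k w_{ik}h_k\Big).
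\]
Put $H=\sum_i h_i$. Let $L$ be the expected number of visits to users by a walk from a uniformly random user. This walk dies with probability $\alpha L$, so
\begin{equation}\label{eq:mass}
|H|=n(1-\alpha L),\qquad L\le1/\alpha .
\end{equation}

The Designated PageRank of~\cite{DNOZ} restarts at a uniformly random user whenever the walk dies or stops. Its reputation vector is therefore
\[
\rho=\N(H).
\]
If $H=0$, let $\rho$ be any probability vector. We also use the {\em smoothed} vector
\[
\rho^+_j=\frac{H_j}{n}+\frac{\alpha L}{m},
\]
which assigns each dead walk to a uniformly random server. It is a probability vector, and it orders the servers as $H$ does.

\subsection{Personalized PageRank and Contribution}\label{sec:contrib}
The {\em contribution} of user $i$ to server $j$ is $h_{ij}$. This is Personalized PageRank with absorbing servers. It is the convention behind the utility formulas in~\cite{DNOZ}, where a user who endorses only servers contributes $(1-\alpha)x_{ij}$. Continuing the personalized walk beyond a server would give different utilities, and we make no claim about that variant.

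\begin{lemma}\label{lem:infl}
For each user $i$ there are a vector $G^i\ge0$ and a number $A_i\in[1,n]$, both determined by the actions of the other users, such that $H=G^i+A_ih_i$. Moreover, $\sum_iA_i\le nL$.
\end{lemma}
\begin{proof}
Let $a^i_k$ be the probability that the walk from $k$ visits $i$, so that $a^i_i=1$. Let $g^i_{kj}$ be the probability that it stops at $j$ without visiting $i$. Neither depends on the action of $i$. By the Markov property,
\begin{equation}\label{eq:split}
h_k=g^i_k+a^i_kh_i .
\end{equation}
Take $G^i=\sum_kg^i_k$ and $A_i=\sum_ka^i_k$. The sum $\sum_ia^i_k$ is the expected number of distinct users visited from $k$, which is at most the expected number of visits. \qed
\end{proof}

The next lemma converts the expressions that arise from payoffs into errors.

\begin{lemma}\label{lem:comp}
Let $r,\tilde r$ be probability vectors. Suppose $q\ge H/n$, $|q|\le1-\alpha L/2$, and $q_j>0$ whenever $r_j\tilde r_j>0$. Then, omitting terms with zero numerator,
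\[
\sum_j\frac{r_j\tilde r_j}{q_j}\ \ge\ 1+\frac15D(\rho,r)-2D(\tilde r,r).
\]
\end{lemma}
\begin{proof}
Put $\Delta=1-|q|\ge\alpha L/2$. Since $q\ge(1-\alpha L)\rho$, we have $\sum_j\sqrt{q_j\rho_j}\ge1-\alpha L$. Hence $D(q,\rho)\le2\alpha L-\Delta\le3\Delta$.

Let $v_j=\sqrt{r_j\tilde r_j}$. Then $2|v|=2-D(\tilde r,r)$. Also $D(v,r)\le D(\tilde r,r)$, because $v_j$ lies between $r_j$ and $\tilde r_j$. For each $j$,
\[
v_j^2/q_j\ \ge\ 2v_j-q_j+(\sqrt{v_j}-\sqrt{q_j})^2 .
\]
Summing gives $\sum_jv_j^2/q_j\ge1+\Delta+D(v,q)-D(\tilde r,r)$. The triangle inequality along $\rho,q,v,r$ and Cauchy--Schwarz give
\[
D(\rho,r)\le5\big(\Delta+D(v,q)+D(\tilde r,r)\big).
\]
The last two inequalities prove the lemma. \qed
\end{proof}

\section{Technical Overview}
\paragraph{\textbf{Direct endorsements are not enough.}}
A user whose test failed has little to report. If she must endorse servers, her guess counts as much as another user's evidence. PageRank then averages the guesses, and the result is biased for every $n$.

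\paragraph{\textbf{Passing computes an estimator.}}
Suppose instead that a user endorses the server she tested if the test succeeded, and otherwise {\em passes} by endorsing all users equally. Let $X_j$ count the successes of server $j$. With $\alpha=m/n$, solving for $H$ gives
\[
\rho^+_j=\frac{\gamma X_j+1}{\gamma|X|+m},
\]
which is Laplace's add-one estimator up to the factor $\gamma$. This profile need not be an equilibrium. We use its strategy only as a deviation.

\paragraph{\textbf{Wrong scores make the deviation profitable.}}
A user who passes earns at least $\gamma/n$ of the total reward, whatever the others do. A user who endorses server $j$ earns about $\R_j/H_j$. Her test selects $j$ with probability proportional to $\R_j$. So the deviation produces the sum $\sum_j\R_j^2/H_j$, which measures a $\chi^2$ divergence, even though she does not know which servers are underrated. The total reward is fixed, so not all users can earn more than the average. This bounds the divergence.

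\paragraph{\textbf{Restarts pay for influence.}}
A deviating user also redirects everyone who endorses her, and this dilutes her share. Equilibria may contain users with great influence, so the effect cannot be ignored. By Lemma~\ref{lem:infl}, the average dilution is at most $L$ per server, or $mL$ in total. But long walks die, and by~\eqref{eq:mass} this removes mass $\alpha nL$ from the competition. At $\alpha=m/n$ the two quantities are equal. This cancellation gives the optimal rate without any description of the equilibria.

\section{Trustworthy Reputation Games with Private Signals}
\begin{definition}[TRep game with private signals]
Nature draws a state $\theta$ from a prior. The state determines a nonzero vector $\R\in[0,1]^m$, and we write $r=\N(\R)$. User $i$ observes a signal $s_i$, and the signals are independent given $\theta$. A strategy maps a user's signal to an action. Averaged over the behavior of the servers, the utility of user $i$ is
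\[
u_i=\sum_j\R_j\,\frac{h_{ij}}{H_j},
\]
where the share $h_{ij}/H_j$ is $1/n$ if $H_j=0$.
\end{definition}

Thus $\sum_iu_i=|\R|$. We write $\Es[Z]=\E[|\R|Z]/\E|\R|$ for the reward-weighted expectation.

\begin{definition}[$\varepsilon$-equilibrium]
A {\em play} is a random strategy profile $\sigma$ that is independent of the signals given $\theta$. Let $Q$ be a set of $(1-\beta)n$ {\em rational} users. The play is an {\em $\varepsilon$-equilibrium} if, for all strategies $(\tau_i)_{i\in Q}$,
\[
\sum_{i\in Q}\big(\E\,u_i(\tau_i,\sigma_{-i})-\E\,u_i(\sigma)\big)\le\varepsilon\,\E|\R| .
\]
Users outside $Q$ are {\em Byzantine}. Unless stated otherwise, $\beta=0$.
\end{definition}

Bayesian Nash equilibria and coarse correlated equilibria are $0$-equilibria. Byzantine users may collude and know $\theta$, but they do not see the signals of the other users.

The definition also covers repeated play with fresh signals, even if $\R$ is chosen adaptively in each round. Let $\theta$ consist of a uniformly random round, the history before it, and its trustworthiness vector. The result is an $\varepsilon$-equilibrium, where $\varepsilon$ is the total expected regret against fixed strategies divided by the total expected reward.

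The next lemma is proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:exist}
If the signal sets are finite, a Bayesian Nash equilibrium exists, even when each user may endorse only a prescribed set of other users. If the signals are i.i.d.\ given $\theta$ and endorsements are unrestricted, there is an {\em anonymous} equilibrium: the users draw strategies independently from one distribution, and each assigns her weights to the other users through an independent uniformly random bijection.
\end{lemma}

\subsection{Evaluating Deviations}
Fix possibly randomized strategies $\tau_i$. Let $s_i'$ be a fresh copy of $s_i$, independent of everything else given $\theta$. Let $U_i$ be the expected utility of $i$ when she alone replaces her action by $\tau_i(s_i')$, conditioned on $\theta$ and on all the original actions. Primes denote quantities after this replacement. Thus $H$, $L$, $G^i$ and $A_i$ are constants in the computation of $U_i$, and $G^i\le H$.

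\begin{lemma}\label{lem:dev}
Consider an $\varepsilon$-equilibrium. If $\sum_{i\in Q}U_i\ge\gamma|\R|(1-\beta+\Phi)$ almost surely, then $\Es\Phi\le(\alpha+\varepsilon)/\gamma+\beta$.
\end{lemma}
\begin{proof}
Given $\theta$, both $s_i$ and $s'_i$ are independent of the actions of the other users, and they have the same law. So $\E U_i=\E\,u_i(\tau_i,\sigma_{-i})$. Since $\sum_{i\in Q}u_i\le|\R|$, we obtain $\E\sum_{i\in Q}U_i\le(1+\varepsilon)\E|\R|$. Divide by $\gamma\E|\R|$. \qed
\end{proof}

\subsection{Estimators}
An {\em estimator} is a map $y$ from signals to $\mathbb{R}^m_{\ge0}$ with $|y|\le1$. It is {\em unbiased with scale} $c=c(\theta)$ if $\E[y(s_i)\mid\theta]=c\,r$. The scale may depend on the state and need not be known to anyone.

In the {\em single-test model}, $\theta=\R$ and each user sends one request to a uniformly random server. She receives either that server's signed answer or nothing. Thus $s_i=j$ with probability $\R_j/m$, and $s_i=\bot$ otherwise. The estimator $y(j)=e_j$, $y(\bot)=0$, where $e_j$ is the $j$th unit vector, is unbiased with scale $c=|\R|/m$.

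\section{One Test per User}
\begin{theorem}\label{thm:sharp}
Suppose the signals are i.i.d.\ given $\theta$ and have an unbiased estimator with scale $c$. If $\alpha\ge m/n$, every $\varepsilon$-equilibrium satisfies
\[
\Es\big[c\,\chi^2(r\|\rho^+)\big]\le\frac{\alpha+\varepsilon}{1-\alpha}.
\]
In particular, in the single-test model with $n>m$ and $\alpha=m/n$, for every prior and every $0$-equilibrium,
\begin{equation}\label{eq:main}
\Es\Big[\frac{|\R|}{m}\,\chi^2(r\|\rho^+)\Big]\le\frac{m}{n-m}.
\end{equation}
\end{theorem}
\begin{proof}
Consider the following deviation. With probability $y_j(s_i')$, endorse only server $j$. With the remaining probability, put weight $1/n$ on every user.

If $i$ endorses only $j$, then $h_i'=\gamma e_j$ and $H'_j=G^i_j+\gamma A_i\le H_j+A_i$. She earns at least $\gamma\R_j/(H_j+A_i)$. By convexity and Lemma~\ref{lem:infl},
\begin{equation}\label{eq:direct}
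\sum_i\frac{\gamma\R_j}{H_j+A_i}\ \ge\ \frac{\gamma\R_j}{q_j},\qquad\text{where } q_j=\frac{H_j+L}{n}.
\end{equation}
If $i$ passes, then $h'_i=\gamma H'/n$. Her share of every server is at least $\gamma/n$, so she earns at least $\gamma|\R|/n$.

Given $\theta$, she endorses $j$ with probability $cr_j$ and passes with probability $1-c$. Since $\alpha\ge m/n$, we have $q\le\rho^+$. Hence
\[
\sum_iU_i\ \ge\ \gamma|\R|\Big(c\sum_j\frac{r_j^2}{q_j}+1-c\Big)\ \ge\ \gamma|\R|\big(1+c\,\chi^2(r\|\rho^+)\big).
\]
Lemma~\ref{lem:dev} completes the proof. \qed
\end{proof}

No mechanism can do much better for all priors.

\begin{proposition}\label{prop:lower}
In the single-test model, let $\R$ be uniform on $\{\R\ge0:|\R|=1\}$. Let $\hat r_n$ be any probability vector computed from all $n$ signals, possibly using the prior and randomness. Then
\[
\liminf_{n\to\infty}\ n\,\Es\Big[\frac{|\R|}{m}\,\chi^2(r\|\hat r_n)\Big]\ge m-1 .
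\]
\end{proposition}

The proof is in Appendix~\ref{app:proofs}. The corresponding constant in~\eqref{eq:main} is $m$. We next show that endorsements between users cannot be removed.

\begin{proposition}\label{prop:edges}
In the single-test model, suppose the prior has a density on $[0,1]^m$ and users may endorse only servers. There is $\delta>0$, depending only on the prior, such that $\Es\|\rho-r\|_1\ge\delta$ for all $n$, all $\alpha$, and all plays independent of $\R$. The same holds for $\rho^+$.
\end{proposition}
\begin{proof}
Here $\rho=\frac1n\sum_ix_i$ and $\rho^+_j=\gamma\rho_j+\alpha/m$. The law of each signal is affine in $\R$, so $\E[\rho\mid\R]$ and $\E[\rho^+\mid\R]$ are affine in $\R$. By Jensen's inequality, the error is at least the $L^1(\Es)$ distance from $\N$ to the space of affine maps. This space is finite-dimensional, hence closed.

It does not contain $\N$. Otherwise $\R_1=|\R|f(\R)$ for an affine $f$ on a set of positive Lebesgue measure, and hence as polynomials. This is impossible for $m\ge2$. \qed
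\end{proof}

\section{General Signals and Byzantine Users}
Now let each rational user have her own estimator $y_i$, which may be biased. Put
\[
\mu=\frac1n\sum_{i\in Q}\E[y_i\mid\theta],\qquad c=|\mu|,\qquad\tilde r=\N(\mu),
\]
with $\tilde r$ an arbitrary probability vector if $c=0$. Suppose that for all $i\in Q$ and all $\theta$,
\[
\max_{j:\mu_j>0}\frac{\E[y_{ij}\mid\theta]}{\mu_j}\le\kappa_1,\qquad
\sum_{j:\mu_j>0}\frac{\E[y_{ij}^2\mid\theta]}{\mu_j}\le\kappa_2 .
\]
The first quantity limits the weight of a single user, and the second controls the variance.

\begin{theorem}\label{thm:general}
For all estimators as above with $\alpha n\ge4\kappa_1+2\kappa_2$, every $\varepsilon$-equilibrium with Byzantine fraction $\beta$ satisfies
\[
\Es[c\,D(\rho,r)]\ \le\ 10\,\Es[c\,D(\tilde r,r)]+5\Big(\frac{\alpha+\varepsilon}{1-\alpha}+\beta\Big).
\]
\end{theorem}
\begin{proof}
Let user $i$ put weights $y_i=y_i(s_i')$ on the servers and spread the remaining weight equally over all users. Then
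\[
h'_i=\gamma\big(y_i+(1-|y_i|)H'/n\big).
\]
Her share of server $j$ is at least $\gamma y_{ij}/H'_j+\gamma(1-|y_i|)/n$, where the first term is $0$ if $y_{ij}=0$.

Lemma~\ref{lem:infl} gives $H'_j\le H_j+A_iy_{ij}+A_iH'_j/n$. So for $y_{ij}>0$,
\[
\frac1{H'_j}\ge\frac{1-A_i/n}{H_j+A_iy_{ij}} .
\]
Using $1/t\ge2z-z^2t$ for $t>0$, we obtain, for every $z\ge0$,
\[
\frac{y_{ij}}{H'_j}\ \ge\ 2z\Big(1-\frac{A_i}{n}\Big)y_{ij}-z^2y_{ij}(H_j+A_iy_{ij}).
\]
This also holds when $y_{ij}=0$. Define
\[
\nu=\frac{\kappa_1L}{n},\qquad b_j=\frac1{n\mu_j}\sum_{i\in Q}A_i\,\E[y_{ij}^2\mid\theta],
\]
with $b_j=0$ if $\mu_j=0$. Then $\nu\le1/4$ by~\eqref{eq:mass}, and $|b|\le\kappa_2L$ by Lemma~\ref{lem:infl}.

Fix $j$ with $\mu_j>0$, so that $b_j>0$. Average over the fresh signals and sum over $i\in Q$. Since $\sum_iA_i\le nL$, the terms $y_{ij}/H'_j$ contribute at least
\[
n\mu_j\big(2z(1-\nu)-z^2(H_j+b_j)\big).
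\]
At $z=(1-\nu)/(H_j+b_j)$ this is at least $\mu_j/q_j$, where
\[
q=\frac{H+b}{n(1-2\nu)} .
\]
Therefore
\[
\sum_{i\in Q}U_i\ \ge\ \gamma|\R|\Big(1-\beta-c+c\sum_j\frac{r_j\tilde r_j}{q_j}\Big).
\]
We have $q\ge H/n$. Also, by~\eqref{eq:mass} and the assumption on $\alpha$,
\[
|q|\le\frac{1-\alpha L+\kappa_2L/n}{1-2\kappa_1L/n}\le1-\Big(\alpha-\frac{\kappa_2+2\kappa_1}{n}\Big)L\le1-\frac{\alpha L}2 .
\]
Apply Lemma~\ref{lem:comp}, and then Lemma~\ref{lem:dev} with $\Phi=c\big(\frac15D(\rho,r)-2D(\tilde r,r)\big)$. \qed
\end{proof}

We give two examples with $\beta=\varepsilon=0$. In both, $\tilde r=r$ and $c=|\R|/m$.

\paragraph{Independent noisy beliefs.} Let $s_i\in[0,1]^m$ have mean $\R$, with any amount of noise. This is the noise model of~\cite{DNOZ} with a separate draw for each user. Take $y_i=s_i/m$, so that $\kappa_1=\kappa_2=1$. For $\alpha=6/n<1$, every equilibrium has $\Es[cD(\rho,r)]\le30/(n-6)$.

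\paragraph{Each user knows one server.} Let each server $j$ have $n/m$ fixed clients, each of whom sees one Bernoulli$(\R_j)$ bit. Take $y_i=s_ie_j$ for these clients, so that $\kappa_1=\kappa_2=m$. For $\alpha=6m/n<1$, every equilibrium has $\Es[cD(\rho,r)]\le30m/(n-6m)$.

\subsection{When All Equilibria Are Accurate}
Suppose that, given $\theta$, the signals are i.i.d.\ on a finite set $S$ and each value has probability at least $p_0>0$. Define the least achievable bias by
\[
B=\min_{y\neq0}\ \Es D\big(\N(\E[y\mid\theta]),\,r\big).
\]
The minimum is attained. Indeed, we may normalize $\max_s|y(s)|=1$, and the objective is continuous on this compact set. Let $\mathrm{err}(\alpha,n)$ be the supremum of $\Es D(\rho,r)$ over Bayesian Nash equilibria.

\begin{theorem}\label{thm:iff}
Under these assumptions, for every $\alpha\in(0,1)$,
\[
B\ \le\ \liminf_{n\to\infty}\mathrm{err}(\alpha,n)\ \le\ \limsup_{n\to\infty}\mathrm{err}(\alpha,n)\ \le\ \frac{10B+5\alpha/\gamma}{p_0}.
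\]
Consequently, $\limsup_n\mathrm{err}(\alpha,n)\to0$ as $\alpha\to0$ if and only if some nonzero estimator is unbiased for almost every $\theta$.
\end{theorem}
\begin{proof}
For the upper bound, apply Theorem~\ref{thm:general} to a normalized minimizer. It has $p_0\le c\le1$, and we may take $\kappa_1=1$ and $\kappa_2=m$.

For the lower bound, take the anonymous equilibrium of Lemma~\ref{lem:exist} for each $n$. We show that its output is close to the normalized mean of an estimator.

{\em Step 1: $H$ concentrates.} Collapse self-loops. From user $i$, the walk next moves to server $j$ with probability $\hat x_{ij}=\gamma x_{ij}/(1-\gamma w_{ii})$. It moves to a different user with some probability $\hat w_i\le\gamma$. Put
\[
y(s)=\E[\hat x_i\mid s_i=s],\qquad v=\frac{\E[y\mid\theta]}{1-\E[\hat w_i\mid\theta]} .
\]
Condition on $\theta$. Run two walks from independent uniformly random users, drawing each user's action when she is first reached. Until some user is reached twice, every step uses a fresh action, and every move between users goes to a uniformly random other user.

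The two walks can therefore be coupled with two independent processes in which all steps are fresh. Each such process stops at $j$ with probability $v_j$, and its length is dominated by a geometric variable of mean $1/\alpha$. The coupling fails with probability $O(1/(\alpha^2n))$. So the first two conditional moments of $H_j/n$ are $v_j$ and $v_j^2$, up to this error. Hence $\|H/n-v\|_1\to0$ in probability, uniformly in $\theta$.

{\em Step 2: $|H|$ is not small.} A user who endorses all servers equally earns at least $\gamma|\R|/(m|H|+A_i)$. Convexity and Lemmas~\ref{lem:infl} and~\ref{lem:dev} give
\[
\Es\Big[\frac{n}{m|H|+1/\alpha}\Big]\le\frac1\gamma .
\]
So for $\delta\in(0,1)$, the event $|H|\le\delta n$ has weighted probability at most $(m\delta+1/(\alpha n))/\gamma$.

{\em Step 3: Conclusion.} If $|H|>\delta n$ and $\|H/n-v\|_1\le\delta^2$, then $v\ne0$ and $\|\rho-\N(v)\|_1\le2\delta$. Thus $y\neq0$ for large $n$, and $\|\rho-\N(\E[y\mid\theta])\|_1\to0$ in weighted probability. Since $D$ is bounded and uniformly continuous on pairs of probability vectors, $\Es D(\rho,r)\ge B-o(1)$. \qed
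\end{proof}

\begin{remark}\label{rem:ex}
The condition can fail even when the pooled signals determine $r$ in the limit. Let $\R=(t,1-t)$ with $t$ uniform on $[1/4,3/4]$, and let the signal be a bit that equals $1$ with probability $t^2$. A ratio of two affine functions of $t^2$ cannot equal $t$ on an interval, so $B>0$. Section~\ref{sec:coal} covers this example.
\end{remark}

\section{Sparse Trust Networks}
Let $\Gamma$ be a directed graph on the users. A user may endorse any server, but among users she may endorse only her out-neighbors.

\begin{definition}[Reciprocity]
The graph $\Gamma$ has {\em reciprocity at most $\eta$} if there is a doubly stochastic matrix $W$, supported on its edges, such that every directed walk $k_1,\dots,k_\ell$ in $\Gamma$ satisfies
\[
\sum_{i\in\{k_1,\dots,k_\ell\}}W_{ik_1}\le\eta\,\ell .
\]
\end{definition}

If all in-degrees and out-degrees equal $d$, the normalized adjacency matrix gives $\eta=1/d$. The directed ring has $\eta=1/n$, because a walk must visit all $n$ users to reach the predecessor of its starting point.

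\begin{theorem}\label{thm:graph}
Suppose the signals are i.i.d.\ given $\theta$ and have an unbiased estimator with scale $c\ge c_0>0$. Suppose $r_j\ge r_0>0$ for all $j$ and $\theta$, and $\Gamma$ has reciprocity at most $\eta$. If
\[
\alpha\ge\frac{32\eta}{c_0^2}+\frac{256}{c_0^3r_0n},
\]
then every $\varepsilon$-equilibrium satisfies $\Es[cD(\rho,r)]\le10(\alpha+\varepsilon)/(1-\alpha)$.
\end{theorem}

In the single-test model with $\R\in[b,1]^m$, we may take $c_0=b$ and $r_0=b/m$. The smallest permitted $\alpha$ then gives $0$-equilibria error $O_b(\eta+m/n)$. On the directed ring, where each user may endorse exactly one other user, this is $O_b(m/n)$.

\begin{proof}
Use the deviation of Theorem~\ref{thm:sharp}, except that user $i$ passes with the weights in row $i$ of $W$. Inequality~\eqref{eq:direct} is unchanged, and we keep $q_j=(H_j+L)/n$. It remains to bound the payoff from passing.

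Put $f_i=\sum_kW_{ik}g^i_k$ and $t_i=\sum_kW_{ik}a^i_k$. Equation~\eqref{eq:split} and the column sums of $W$ give
\[
\sum_if_i=H-\sum_it_ih_i .
\]
Apply the definition of reciprocity to the walk from each user $k$, take expectations, and sum over $k$. This gives $\sum_it_i\le\eta nL$.

If $i$ passes, then $h'_i\ge\gamma f_i$. Her share $h'_{ij}/(G^i_j+A_ih'_{ij})$ is nondecreasing in $h'_{ij}>0$. When $H_j>0$, it is therefore at least
\[
\frac{\gamma f_{ij}}{H_j+A_if_{ij}}\ \ge\ \gamma\Big(\frac{f_{ij}}{H_j}-\frac{A_if_{ij}^2}{H_j^2}\Big).
\]
Call server $j$ {\em low} if $H_j<c_0nr_j/8$, and let $r_{\rm low}$ be the sum of $r_j$ over low servers. For every other server,
\[
\frac{r_j}{H_j}\le\frac8{c_0n},\qquad\frac{r_j}{H_j^2}\le\frac{64}{c_0^2r_0n^2}.
\]
Multiply the share bound by $\R_j$, and sum over these servers and over all users. Since $|h_i|,|f_i|\le1$, the payoffs from passing sum to at least
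\[
\gamma|\R|\Big(1-r_{\rm low}-\frac{8\eta L}{c_0}-\frac{64L}{c_0^2r_0n}\Big)\ \ge\ \gamma|\R|\Big(1-r_{\rm low}-\frac{c_0\alpha L}4\Big).
\]
Put $Z=\sum_j(r_j-q_j)^2/q_j$, so that $\sum_jr_j^2/q_j=1+Z+(1-|q|)$. Together with~\eqref{eq:direct}, we obtain
\begin{equation}\label{eq:graph}
\sum_iU_i\ge\gamma|\R|\Big(1+cZ+c(1-|q|)-r_{\rm low}-\frac{c_0\alpha L}4\Big).
\end{equation}

We bound the two losses in turn. Since $r_0\le1/m$, we have $\alpha\ge2m/n$. Hence $1-|q|=(\alpha-m/n)L\ge\alpha L/2$, and the last loss is at most $c(1-|q|)/2$.

Next, $L/n\le1/(\alpha n)\le c_0r_0/8$. So each low server has $q_j\le c_0r_j/4\le r_j/4$, and
\[
\frac{(r_j-q_j)^2}{q_j}\ge\frac{9r_j}{4c_0}\ge\frac{2r_j}{c}.
\]
Thus $r_{\rm low}\le cZ/2$. By~\eqref{eq:graph} and Lemma~\ref{lem:comp} with $\tilde r=r$,
\[
\sum_iU_i\ge\gamma|\R|\Big(1+\frac c2\Big(\sum_j\frac{r_j^2}{q_j}-1\Big)\Big)\ge\gamma|\R|\Big(1+\frac{c}{10}D(\rho,r)\Big).
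\]
Lemma~\ref{lem:dev} completes the proof. \qed
\end{proof}

\section{Coalitions and Identifiable Signals}\label{sec:coal}
We return to unrestricted endorsements. A walk through several users depends on several signals, so a coalition can use it to evaluate a nonlinear estimator. The members never need to learn one another's signals.

Call a play {\em $(k,\varepsilon)$-resilient} if no set of at most $k$ users can raise its total expected utility by more than $\varepsilon(k/n)\E|\R|$ by changing strategies. Each member still sees only her own signal.

\begin{theorem}\label{thm:coal}
Suppose that, given $\theta$, the signals are i.i.d.\ on a finite set $S$ with law $P_\theta$. Suppose $r=F(P_\theta)$ for a continuous map $F$ from distributions on $S$ to probability vectors, and $r_j\ge r_0>0$ for all $j$ and $\theta$. For every $\delta\in(0,1)$ there are $k$ and $\alpha_0>0$ such that, for every $\alpha\le\alpha_0$ and all sufficiently large $n$:
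\begin{enumerate}
\item every $(k,\delta/20)$-resilient play has $\Es D(\rho,r)\le\delta$;
\item a $(k,\delta/20)$-resilient play independent of $\theta$ exists.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\zeta>0$ be sufficiently small in terms of $\delta$ and $r_0$. Let $\hat P_d$ be the empirical law of $d$ independent signals, and put $\tilde r=\E[F(\hat P_d)\mid\theta]$. The map $F$ is uniformly continuous, and $\E[\|\hat P_d-P_\theta\|_1\mid\theta]\le\sqrt{|S|/d}$. So we can choose $d$ with $\|\tilde r-r\|_1\le\zeta r_0$ for all $\theta$. Let $T=\sum_{t<d}|S|^t$. Choose $k\ge T/\zeta$, and choose $\alpha_0$ with $(1-\alpha_0)^{d+1}\ge1-\zeta$.

{\em The tree strategy.} In a group of $k$ users, label $T$ users by the strings over $S$ of length less than $d$. On signal $s$, the user labeled $v$ endorses the user labeled $vs$. If $vs$ has length $d$, she instead endorses the servers with the weights obtained by applying $F$ to the empirical law of $vs$. The other $k-T$ users, the {\em followers}, endorse the user with the empty label.

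The walk from a follower reads $d$ independent signals unless it dies first. So her contribution vector has conditional mean $\gamma^{d+1}\tilde r$. Every member has $|h_i|\ge\gamma^{d+1}$.

{\em Part 1.} Let a set $C$ of $k$ users switch to the tree strategy. As in Lemma~\ref{lem:dev}, we may evaluate the switch with fresh signals. Walks that avoid $C$ are unaffected, so $H'_j\le H_j+\sum_{i\in C}A_i$.

For uniformly random $C$, the last sum has mean at most $kL$. Put $q_j=(H_j+kL)/n$. By convexity, the followers together earn on average at least
\[
(k-T)\gamma^{d+1}\sum_j\frac{\R_j\tilde r_j}{H_j+kL}\ \ge\ \frac kn(1-\zeta)^2|\R|\sum_j\frac{r_j\tilde r_j}{q_j}.
\]
Before the switch, $C$ earns $(k/n)|\R|$ on average. Resilience therefore gives
\[
\Es\sum_j\frac{r_j\tilde r_j}{q_j}\le\frac{1+\delta/20}{(1-\zeta)^2}.
\]
For $n\ge2mk/\alpha$, Lemma~\ref{lem:comp} applies and yields
\[
\Es D(\rho,r)\le10\zeta+5\Big(\frac{1+\delta/20}{(1-\zeta)^2}-1\Big)\le\delta .
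\]

{\em Part 2.} Form $\lfloor n/k\rfloor$ disjoint groups that play the tree strategy. Any remaining users endorse all servers equally. Given $\theta$, the groups contribute independently to $H$. Each contribution has norm at most $k$ and mean at least $k(1-\zeta)^3r$.

A deviating coalition meets at most $k$ groups, and it cannot change the contributions of the others. By Hoeffding's inequality, those other groups contribute at least $(1-4\zeta)nr$, except with probability $e^{-\Omega(n)}$ uniformly in $\theta$.

On this event, each coalition member earns at most $|\R|/((1-4\zeta)n)$ after deviating. Before deviating, $|H|\le n$ implies $H_j\le n(r_j+4\zeta)$, so she earns at least
\[
\frac{(1-\zeta)|\R|}{(1+4\zeta/r_0)\,n}.
\]
Off this event, the coalition gains at most $|\R|$. Its expected gain is thus at most $\big(O(\zeta/r_0)\,k/n+e^{-\Omega(n)}\big)\E|\R|$. This is below $(\delta/20)(k/n)\E|\R|$ for small $\zeta$ and large $n$. \qed
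\end{proof}

\section{Conclusion and Future Work}
The TRep game does not need informed users. With one test per user and $\alpha=m/n$, all of its equilibria nearly attain the minimax error of a trusted party. Endorsements between users make this possible, and restarts offset the influence that those endorsements create.

Three limitations remain. Our bounds are averages over the prior, while cryptographic applications would prefer negligible failure probabilities. Theorem~\ref{thm:general} is informative only when the Byzantine fraction is small compared with the scale $c$. Finally, low reciprocity is only a sufficient condition, and we do not know whether the error vanishes on connected undirected graphs of bounded degree.

\appendix
\section{Connection to Proof-of-Reputation Blockchains}
A simple committee rule takes the $\ell$ servers of highest reputation. Let $\Lambda$ be the amount by which their mean trustworthiness falls short of the mean over the best $\ell$ servers.

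\begin{corollary}
In the single-test model with $n>m$ and $\alpha=m/n$, every $0$-equilibrium has $\Es\Lambda\le m\sqrt{8/(\ell(n-m))}$.
\end{corollary}
\begin{proof}
Pair each wrongly omitted server $j$ with a wrongly included server $j'$. Then $\R_j\ge\R_{j'}$ and $\rho^+_j\le\rho^+_{j'}$. Since $\R_j\le1$,
\[
\R_j-\R_{j'}\le2\sqrt{|\R|}\,\Big(\sqrt{r_j}-\sqrt{\rho^+_j}+\sqrt{\rho^+_{j'}}-\sqrt{r_{j'}}\Big).
\]
There are at most $\ell$ disjoint pairs, so Cauchy--Schwarz gives $\Lambda^2\le8|\R|D(\rho^+,r)/\ell$. Now use $D\le\chi^2$, inequality~\eqref{eq:main} and Jensen's inequality. \qed
\end{proof}

\section{Deferred Proofs}\label{app:proofs}
\subsection{Existence of Equilibria (Lemma~\ref{lem:exist})}
A finite-player game with compact metric strategy spaces and continuous payoffs has a mixed equilibrium~\cite{Gl}. If the game is symmetric, it has a symmetric mixed equilibrium~\cite{BD}.

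For small $\delta>0$, restrict all actions to $x_{ij}\ge\delta$ for every $j$. Payoffs are then continuous, so there is an equilibrium $\sigma^\delta$. Along a subsequence $\delta\to0$, the mixed strategies converge weakly to a profile $\sigma$, and the payoffs converge to numbers $v_i$ with $\sum_iv_i=\E|\R|$.

Let $\tau$ be a strategy of user $i$ that always gives positive weight to all servers. It is feasible for small $\delta$, and its payoff is continuous in the strategies of the others. So it earns at most $v_i$ against $\sigma_{-i}$.

For an arbitrary strategy $\tau$, mix each of its actions with weight $t>0$ on the uniform endorsement of servers, and let $t\to0$. If $H_j>0$ under $\tau$, the share of server $j$ converges to its value under $\tau$. If $H_j=0$, then $G^i_j=0$, and the perturbed share is $1/A_i\ge1/n$. By Fatou's lemma, $\tau$ also earns at most $v_i$.

In particular, $\sigma_i$ earns at most $v_i$. The payoffs under $\sigma$ sum to $\E|\R|$, so each equals $v_i$. Hence $\sigma$ is an equilibrium.

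For the anonymous version, let a user choose server weights, a self-loop weight, and $n-1$ further weights that are assigned to the other users by a uniformly random bijection. This game is symmetric. The argument above, with symmetric $\sigma^\delta$, gives a symmetric equilibrium. Against it, a user's payoff is invariant under relabeling the others. So choosing the bijection herself does not help, and the profile is an equilibrium of the original game. \qed

\subsection{The Statistical Lower Bound (Proposition~\ref{prop:lower})}
Here $\R=r$ and $\Es=\E$. Let $a_j$ be one plus the number of signals equal to $j$, and let $a=\sum_ja_j$. The posterior of $r$ is Dirichlet with parameters $a_j$, so
\[
\E[r_j^2\mid s]=\frac{a_j(a_j+1)}{a(a+1)} .
\]
Put $\xi=\sum_j1/(8a_j)\le m/8$. By Cauchy--Schwarz and the inequality $\sqrt{t(t+1)}\ge t+\frac12-\frac1{8t}$ for $t\ge1$,
\[
\E[\chi^2(r\|\hat r_n)\mid s]\ \ge\ \frac{\big(\sum_j\sqrt{a_j(a_j+1)}\big)^2}{a(a+1)}-1\ \ge\ \frac{m-1-2\xi}{a+1}\ >\ 0 .
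\]
Almost surely, $a/n\to1/m$ and $\xi\to0$. Fatou's lemma gives $\liminf_n n\,\E\chi^2(r\|\hat r_n)\ge m(m-1)$. Dividing by $m$ proves the claim. \qed

\end{document}
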